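\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand\stitle[1]{\vspace*{.3em}\noindent{\bf #1\/}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\opt}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{An Analysis of the Best Possible Convergence Rates of Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known pointwise convergence rates for graph Laplacians concern particular graph constructions, and reach about $n^{-2/(m+6)}$ for $n$ random points on an $m$-dimensional manifold. We determine the best uniform rate over all weighted undirected graphs on the sample. For the unnormalized and normalized Laplacians it is $n^{-1/2}$ if $m\le3$, $n^{-1/2}\log n$ if $m=4$, and $(\log n/n)^{2/m}$ if $m\ge5$. For the random walk Laplacian it is $(\log n/n)^{2/m}$ in every dimension. These rates need only $O(n)$ edges, but they can require long ones. If no edge is longer than $h\to0$, the first two Laplacians have error at least of order $n^{-1/2}h^{-(m-2)/3}$, and this exponent is sharp for $3\le m\le8$.
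\end{abstract}

\section{Introduction}

Many methods for clustering, dimensionality reduction and semi-supervised learning begin by placing a weighted graph on the data and forming its Laplacian. When the data are $n$ independent points on an $m$-dimensional manifold, the usual justification is that this matrix approaches a weighted Laplace--Beltrami operator.

Much is known about the speed of this approach, and we quote the rates up to logarithms. Hein et al.\ \cite{Hein} treated the three standard Laplacians for smooth kernels. Singer \cite{Singer} obtained the rate $n^{-2/(m+6)}$ for a uniform density. Ting, Huang and Jordan \cite{THJ} allowed non-smooth kernels and location-dependent bandwidths, identified the limits of $k$-nearest-neighbor (kNN) and self-tuning graphs, and left rates open. Calder and Garc\'ia Trillos \cite{CGT} and Gu\'erin et al.\ \cite{GNT} proved the rate $n^{-1/(m+4)}$ for kNN graphs. Cheng et al.\ \cite{CTW} reached $n^{-2/(m+6)}$ with smooth self-tuned weights. We know of no faster pointwise rate in the literature for undirected graphs on random samples. Garc\'ia Trillos et al.\ \cite{GLV} proved a minimax lower bound for eigenpairs, which measures the cost of not knowing the density. In numerical analysis, Seibold \cite{Seibold} and Ye and Tian \cite{YeTian} choose accurate nonnegative weights one vertex at a time, which produces directed graphs. Wardetzky et al.\ \cite{Ward} showed that symmetry, positivity, locality and linear precision conflict on general triangle meshes.

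The kernel-free framework of \cite{THJ} suggests a wider question. It admits any graph with shrinking neighborhoods whose drift and diffusion terms converge, and its authors propose choosing among graphs with a common limit to obtain good properties such as sparsity. How accurate can the best choice be? Is anything lost by requiring the neighborhoods to shrink?

This paper answers both questions. We find the optimal error up to a constant factor, in every dimension and for each of the three Laplacians. The lower bounds $n^{-1/2}$ and $(\log n/n)^{2/m}$ are elementary. The work lies in attaining them with symmetric nonnegative weights, and in dimension four, where both are too small. We also find an obstruction that affects only graphs with short edges. In dimension three it prevents every graph with shrinking neighborhoods from having an optimal unnormalized or normalized Laplacian.

The lower bounds hold even when the manifold and density are known, and our constructions use this knowledge. For the unweighted Laplace--Beltrami operator, Section~\ref{sec:data} gives cases in which the same rates are reached from the data alone.

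\section{The Framework}

We first define the optimal error and express it through moments. We then reduce the construction of graphs to a problem on a flat torus and prove the main theorem.

Several ingredients are borrowed. Multiplying a kernel by quadrature weights is the particle method of \cite{DMG}. We obtain these weights by the Hahn--Banach argument of \cite{MNW}. Lemma~\ref{lem:charts} adapts the decomposition of \cite{MW}. The frequency separation in Lemma~\ref{lem:main} is that of a paraproduct \cite{Bony}, and summing random test functions over dyadic scales is familiar from optimal matching \cite{AKT}.

\subsection{Assumptions}

\stitle{Manifold assumptions.} Let $\M\subset\R^b$ be a smooth, compact, connected $m$-dimensional submanifold without boundary. The sample $\X$ consists of $n$ independent points with a smooth positive density $p$.

\stitle{Graphs and their limits.} A graph is a symmetric function $W:\X\times\X\to[0,\infty)$ with positive degrees $D(x)=\sum_yW(x,y)$. Loops are allowed. Its Laplacians are
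\[
L_u=D-W,\qquad L_{norm}=D^{-1/2}L_uD^{-1/2},\qquad L_{rw}=D^{-1}L_u .
\]
Fix smooth positive functions $q$ and $d$. The limits obtained in \cite{THJ} from symmetric kernels have the form
\[
A_uf=p^{-1}\dv(q\nabla f),\qquad A_{norm}f=d^{-1/2}A_u(d^{-1/2}f),\qquad A_{rw}f=d^{-1}A_uf .
\]

\stitle{Error and convergence.} For a matrix $S$ indexed by $\X$, put
\[
\err(S,A)=\sup_{\|f\|_{C^4}\le1}\ \max_{x\in\X}|Sf(x)-Af(x)| .
\]
Let $\opt_u$ be the infimum of $\err(-cL_u,A_u)$ over all graphs and all scalings $c>0$. Define $\opt_{norm}$ and $\opt_{rw}$ likewise. We write $Y_n\asymp_P a_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability.

\stitle{Notation.} The letter $f$ denotes a function with $\|f\|_{C^4}\le1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\M,p,q,d$ and on fixed auxiliary choices, but not on $n$, $f$ or a scale index. The cutoff $\chi$ is smooth and radial, equals $1$ on the ball of radius $1/2$, and vanishes outside the unit ball.

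\subsection{Equivalence of Error Characterizations}

The next lemma is a quantitative form of the drift and diffusion criterion. It shows that the rates below would not change if we used smoother test functions.

\begin{lemma}\label{lem:moments}
Let $A$ be one of the three operators above, and let $S$ have nonnegative off-diagonal entries. Then
\[
\err(S,A)\asymp\max_g\max_{x\in\X}|Sg(x)-Ag(x)|,
\]
where $g$ ranges over the monomials of degree at most four on $\R^b$.
\end{lemma}

\begin{proof}
One inequality is immediate. For the other, extend $f$ to $\R^b$ with comparable $C^4$ norm. Let $T$ be its cubic Taylor polynomial at $x$, and put $g_x(y)=\|y-x\|^4$. Then $|f-T|\lesssim g_x$ and $A(f-T)(x)=Ag_x(x)=0$. Hence
\[
|S(f-T)(x)|\lesssim Sg_x(x)=(S-A)g_x(x).
\]
Both $T$ and $g_x$ are combinations of the monomials with bounded coefficients.
\end{proof}

\subsection{Relevant Fourier Analysis}

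Let $\T=\R^m/\mathbb Z^m$, and write $|x|$ for the distance to the origin. A trigonometric polynomial has \emph{degree} at most $\lambda$ if it is a combination of the waves $e^{i\xi\cdot x}$ with $\xi\in2\pi\mathbb Z^m$ and $|\xi|\le\lambda$. Let $\Pi_j$ be the Fourier multiplier $\chi(2^{-j-1}\xi)$. It preserves frequencies up to $2^j$ and removes those above $2^{j+1}$. Its kernel is a periodized, rescaled Schwartz function, which gives the standard bounds
\begin{equation}\label{eq:LP}
\|\nabla^k(f-\Pi_jf)\|_\infty\lesssim2^{j(k-4)}\ \ (k\le4),\qquad
\|\nabla^k\Pi_jf\|_\infty\lesssim2^{j(k-4)}\ \ (k\ge4).
\end{equation}

\stitle{Base kernel.} Fix $N\ge m+10$. Convolve $(1+|x|)^{-N}$ on $\R^m$ with the square of a nonzero real radial Schwartz function whose spectrum lies in the ball of radius $1/2$. A multiple $K_0$ of the result is radial, has spectrum in the unit ball, and satisfies $K_0\asymp(1+|x|)^{-N}$ and $\int xx^TK_0=2\,\mathrm{Id}$. For $j\ge0$, let $G_j$ be the periodization of $2^{j(m+2)}K_0(2^jx)$. It has degree at most $2^j$, and
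\[
G_j(x)\asymp2^{j(m+2)}(1+2^j|x|)^{-N}.
\]
We also regard $G_j$ as the symmetric kernel $G_j(x-y)$.

\stitle{Quadrature.} Call a finitely supported positive measure $\mu$ on $\T$ \emph{$J$-exact} if it agrees with Lebesgue measure on all trigonometric polynomials of degree at most $2^{J+5}$. Integrating the $G_j$ shows that
\begin{equation}\label{eq:balls}
\mu(B(x,r))\lesssim r^m\qquad(r\ge2^{-J}).
\end{equation}
For a kernel $K$, write
\[
\LL_Kf(x)=\int K(x,y)\,(f(y)-f(x))\,d\mu(y).
\]
Given a second measure $\sigma=(1+w)\mu$, its \emph{fluctuations} are
\begin{equation}\label{eq:wj}
w_0=\Pi_0\sigma-1,\qquad w_j=(\Pi_j-\Pi_{j-1})\sigma\ \ (1\le j<J),\qquad w_J=w-\sum_{j<J}w_j .
\end{equation}
Here $w_0$ is a constant, and $w$ and $w_J$ are defined on the support of $\mu$.

\subsection{Reduction to the Torus}

\begin{lemma}\label{lem:charts}
There are finitely many charts $\alpha$, each covering a neighborhood of $[0,1]^m$, and smooth functions $c_\alpha\ge0$ with compact support in $(0,1)^m$, such that
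\[
A_uf=\sum_\alpha p_\alpha^{-1}\dv(c_\alpha^2\nabla f).
\]
In each term the derivatives are Euclidean, and $p_\alpha$ is the sampling density with respect to Lebesgue measure in the chart.
\end{lemma}

\begin{proof}
In coordinates near a point $x_0$, the form $\int q\langle\nabla f,\nabla g\rangle$ has a positive definite coefficient matrix $a(x)$. Write $a(x_0)=\sum_k\Sigma_k$, where the $\Sigma_k$ are positive definite and form a basis of the symmetric matrices. Near $x_0$ we have $a(x)=\sum_kb_k(x)\Sigma_k$ with smooth positive $b_k$. For each $k$, an affine change of coordinates makes $\Sigma_k$ scalar and places $x_0$ at the center of a unit cube inside the chart. A partition of unity by squares of smooth functions with small supports now writes the form as $\sum_\alpha\int c_\alpha^2\nabla f\cdot\nabla g\,dx$. Integrate by parts.
\end{proof}

Identify each cube $[0,1)^m$ with $\T$, and let $\nu(x)>0$ be masses on $\X$. Suppose that in each chart we have a measure $\mu$ on the sample points, a function $|w|\le1/2$ and a symmetric kernel $K\ge0$, with $(1+w)\mu=\nu/p_\alpha$ wherever $c_\alpha\ne0$, such that
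\begin{equation}\label{eq:goal}
\LL_Kf=(1+w)\Delta f+O(e)\qquad\text{for all }\|f\|_{C^4(\T)}\le1 .
\end{equation}
Using these objects in each term, define
\[
W(x,y)=n\sum_\alpha c_\alpha(x)c_\alpha(y)\mu(x)\mu(y)K(x,y).
\]
We have
\[
c(y)(f(y)-f(x))=[(cf)(y)-(cf)(x)]-f(x)[c(y)-c(x)]
\]
and $c\Delta(cf)-cf\Delta c=\dv(c^2\nabla f)$. Applying \eqref{eq:goal} to $c_\alpha f$ and $c_\alpha$ therefore gives
\begin{equation}\label{eq:glue}
-L_uf(x)=n\nu(x)\big(A_uf(x)+O(e)\big).
\end{equation}
Loops may be added freely, since they do not change $L_u$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
We have $\opt_u\asymp_P\eps_n$, where
\[
\eps_n=\begin{cases}
n^{-1/2},&m\le3,\\
n^{-1/2}\log n,&m=4,\\
(\log n/n)^{2/m},&m\ge5.
\end{cases}
\]
The lower bound holds even if $-cL_u$ is replaced by an arbitrary symmetric matrix.
\end{theorem}

\begin{proof}
The longer calculations are in the appendix.

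\stitle{Isolated points.} Put $\rho=c(\log n/n)^{1/m}$, and choose $\asymp\rho^{-m}$ disjoint balls of radius $2\rho$ centered on $\M$. Let $a_i$ be the probability of the $i$th ball, and $a_i'$ that of the concentric ball of radius $\rho$. For small $c$ we have $a_i\le(\log n)/(4n)$. Consider the event that the $i$th ball contains exactly one sample point and that this point lies in the smaller ball. Its probability is $na_i'(1-a_i)^{n-1}\gtrsim n^{-1/3}$. Two such events occur together with probability $n(n-1)a_i'a_k'(1-a_i-a_k)^{n-2}$, which is at most $1+o(1)$ times the product of their probabilities.

By Chebyshev's inequality, with probability tending to one some $x\in\X$ has no other sample point within distance $\rho$. The function $g(y)=\rho^2\|y-x\|^2\chi((y-x)/\rho)$ vanishes on $\X$, has bounded $C^4$ norm, and satisfies $A_ug(x)\gtrsim\rho^2$. Thus every matrix $S$ has
\begin{equation}\label{eq:isolated}
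\err(S,A_u)\gtrsim(\log n/n)^{2/m}.
\end{equation}
This is the lower bound for $m\ge5$.

\stitle{Symmetry.} If $S$ is symmetric and $F(x,y)=-F(y,x)$, then $\sum_{x,y}S(x,y)F(x,y)=0$. Testing row $x$ against $F(x,\cdot)$ gives
\begin{equation}\label{eq:dual}
\Big|\frac1n\sum_{x\in\X}[A_uF(x,\cdot)](x)\Big|\le\err(S,A_u)\,\sup_x\|F(x,\cdot)\|_{C^4}.
\end{equation}
Lemma~\ref{lem:test} constructs an antisymmetric $F_j$ for each $j\ge j_0$ with $2^{jm}\le n$. It contributes a quantity $Y_j\ge0$ to the left side, while the sum of all the $F_j$ still has bounded norm. Hence $\err(S,A_u)\gtrsim\sum_jY_j$. For $m=4$, that lemma shows that the sum has mean $\asymp n^{-1/2}\log n$ and standard deviation $O(n^{-1/2})$. For $m\le3$, it shows that $\sqrt n\,Y_{j_0}$ is bounded away from zero in probability. This completes the lower bounds.

\stitle{Construction.} Take $\nu=1/n$, and in each chart put
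\begin{equation}\label{eq:sigma}
\sigma=\sum_{x\in\X\cap[0,1)^m}\frac{\delta_x}{np_\alpha(x)} .
\end{equation}
By \eqref{eq:glue}, it suffices to obtain \eqref{eq:goal} with $\sigma=(1+w)\mu$ and $e=O_P(\eps_n)$. For $m=4$ this is Lemma~\ref{lem:four}.

Otherwise, let $J$ be the largest integer with $n2^{-Jm}\ge\Lambda\log n$, where $\Lambda$ is a large constant. Lemma~\ref{lem:sample} provides a $J$-exact $\mu$ with $\|w\|_\infty$ small, and gives
\[
\E\sum_{j<J}\|w_j\|_\infty\lesssim\Lambda^{-1/2},\qquad
\E\sum_{j<J}4^{-j}\|w_j\|_\infty\lesssim n^{-1/2}\sum_{j<J}\sqrt{j+1}\,2^{j(m/2-2)} .
\]
By the first bound, Lemma~\ref{lem:main} applies with probability as close to one as we wish if $\Lambda$ is large. The second bound is $O(n^{-1/2})$ for $m\le3$ and $O(4^{-J})$ for $m\ge5$. Since $4^{-J}\asymp(\log n/n)^{2/m}$ for fixed $\Lambda$, that lemma gives $e=O_P(\eps_n)$.
\end{proof}

\subsection{Normalized and Random Walk Laplacians}

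\begin{corollary}\label{cor:others}
We have $\opt_{norm}\asymp_P\eps_n$ and $\opt_{rw}\asymp_P(\log n/n)^{2/m}$.
\end{corollary}

\begin{proof}
The matrix $L_{norm}$ is symmetric, and $A_{norm}$ is $p^{-1}\dv(qd^{-1}\nabla)$ plus a multiplication operator. Each test function in our lower bounds vanishes at the point where the operator is evaluated, so those bounds apply. For the upper bound, take the graph of Theorem~\ref{thm:main} and add loops so that $D(x)=c\,d(x)$, with $c$ large. Then $cL_{norm}=d^{-1/2}L_ud^{-1/2}$.

The lower bound for $L_{rw}$ follows from \eqref{eq:isolated}. For the upper bound we choose better masses $\nu$. Fix a small $\delta$, take $\Lambda$ from Lemma~\ref{lem:sample}(i), and let $J'$ be the largest integer with $n2^{-J'm}\ge\Lambda\log n$. Let $\mu_\alpha$ be the resulting $J'$-exact measure in chart $\alpha$.

For smooth $u$ on $\T$ and $j>J'$, put $u_j=(\Pi_j-\Pi_{j-1})u$. The identity $u_j=\Pi_{j+1}u_j$ and \eqref{eq:balls} give $\int|u_j|\,d\mu_\alpha\lesssim2^{(j-J')m}\|u_j\|_1$. Also $\|u_j\|_1\lesssim2^{-j(m+2)}\|u\|_{W^{m+2,1}}$, and $\Pi_{J'}u$ is integrated exactly. Summing over $j$, we get
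\begin{equation}\label{eq:sobolev}
\Big|\int u\,d\mu_\alpha-\int u\,dx\Big|\lesssim2^{-J'(m+2)}\|u\|_{W^{m+2,1}} .
\end{equation}

Let $\psi_\alpha$ be a smooth partition of unity subordinate to the open cubes, and set $\nu=\sum_\alpha\psi_\alpha p_\alpha\mu_\alpha$. Then $\nu(x)=(1+O(\delta))/n$. In chart $\alpha$, choose a smooth $0\le\zeta\le1$ supported in the open cube and equal to $1$ on the support of $c_\alpha$. Put
\[
\sigma=\zeta\nu/p_\alpha+(1-\zeta)\mu_\alpha=(1+O(\delta))\mu_\alpha .
\]
Smooth cutoffs and changes of chart are bounded on $W^{m+2,1}$, so \eqref{eq:sobolev} also holds for $\sigma$. Take $J=J'-s$, with $s$ a large constant. The fluctuations of $\sigma$ then satisfy $\|w_j\|_\infty\lesssim2^{(j-J')(m+2)}$ for $j<J$. Lemma~\ref{lem:main} gives \eqref{eq:glue} with $e\lesssim4^{-J}$. Finally, add loops so that $D(x)=c\,n\nu(x)d(x)$, with $c$ large.
\end{proof}

\section{Application to Specific Graph Constructions}

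\subsection{Graphs with Shrinking Neighborhoods}

Let $\opt_u(h)$ be the optimal error among graphs with $W(x,y)=0$ whenever $\|x-y\|>h$.

\begin{theorem}\label{thm:radius}
The following statements hold for $\opt_u(h)$ and for its analogue $\opt_{norm}(h)$.
\begin{enumerate}
\item[(i)] Suppose $h\to0$ and $nh^m\ge1$. With probability tending to one,
\[
\opt_u(h)\gtrsim n^{-1/2}h^{-(m-2)/3}.
\]
\item[(ii)] Suppose $3\le m\le8$ and $h=n^{-a}$ with $0<a<3/(2m+8)$. For every $\epsilon>0$,
\[
\opt_u(h)=O_P\big(n^{\epsilon}\max\{\eps_n,\ n^{-1/2}h^{-(m-2)/3}\}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take a single $F_j$ from Lemma~\ref{lem:test}, with $r=2^{-j}\in[h^{2/3},2h^{2/3})$, and work in its chart. If $F_j(x,\cdot)\equiv0$, put $g_x=0$. Otherwise let $T_x$ be the cubic Taylor polynomial of $F_j(x,\cdot)$ at $x$. Its coefficients are $O(r)$. The fourth and fifth derivatives of $F_j(x,\cdot)$ vanish at $x$, so
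\[
|\nabla_y^k(F_j(x,y)-T_x(y))|\lesssim r^{-2}|y-x|^{6-k}\qquad(k\le4).
\]
Let $\zeta$ be a fixed cutoff supported in the chart and equal to $1$ near $[-1,2]^m$. For a large constant $C$, put
\[
g_x(y)=\zeta(y)T_x(y)+\chi\Big(\frac{y-x}{Ch}\Big)\big(F_j(x,y)-T_x(y)\big).
\]
Then $\|g_x\|_{C^4}\lesssim r+h^2/r^2\lesssim r$, and $g_x=F_j(x,\cdot)$ within distance $h$ of $x$. The graph has no longer edges, so we may use $g_x$ in place of $F(x,\cdot)$ in \eqref{eq:dual}. The error is therefore $\gtrsim Y_j/r$. By Lemma~\ref{lem:test} and Chebyshev's inequality, $Y_j/r\gtrsim n^{-1/2}r^{1-m/2}$ with probability tending to one.

Part (ii) is proved in Section~\ref{sec:short}. Both parts transfer to $L_{norm}$ as in Corollary~\ref{cor:others}.
\end{proof}

For $m=3$, no sequence of graphs with shrinking neighborhoods attains $\eps_n$. For $m=4$, attaining it requires edges of length at least of order $(\log n)^{-3/2}$. For $m=5,6,7$ the required lengths are $n^{-1/10}$, $n^{-1/8}$ and $n^{-9/70}$, up to logarithms. All of these greatly exceed the connectivity scale $(\log n/n)^{1/m}$.

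\subsection{Undirected $k$-Nearest Neighbor Graphs}

Let $\log n\le k_n=o(n)$. A Chernoff bound shows that, with probability tending to one, every edge of the kNN graph has length $O((k_n/n)^{1/m})$. However these edges are weighted, Theorem~\ref{thm:radius} shows that $L_u$ and $L_{norm}$ have error at least of order
\[
n^{-1/2}(n/k_n)^{(m-2)/(3m)} .
\]
This covers the reweighting by a pilot density estimate proposed in \cite{THJ}. For $m=3$ and polylogarithmic $k_n$, the bound is $n^{-7/18-o(1)}$, whereas the optimum is $n^{-1/2}$.

\subsection{Sparse Graphs}

\begin{corollary}
All the upper bounds above are attained by graphs with at most $\binom{b+4}{4}n$ edges besides loops.
\end{corollary}

\begin{proof}
Consider the values $L_ug(x)$, for $x\in\X$ and monomials $g$ of degree at most four. They are $\binom{b+4}{4}n$ linear functions of the edge weights. By Carath\'eodory's theorem for cones, nonnegative weights on at most that many of the existing edges give the same values. Lemma~\ref{lem:moments}, applied to $-(n\nu)^{-1}L_u$, shows that \eqref{eq:glue} persists. Add loops as before.
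\end{proof}

\subsection{Graphs Computed from the Data}\label{sec:data}

Aamari and Levrard \cite{AL} show that local polynomial fits, tuned using $m$ and bounds on $p$, estimate the tangent projections and second fundamental forms at all sample points with maximal error $O_P((\log n/n)^{2/m})$. This is the noiseless $C^4$ case of their results.

\begin{corollary}
From $\X$, $m$ and bounds on $p$, one can compute a graph and a scaling with $\err(-cL_{rw},\Delta_\M)=O_P((\log n/n)^{2/m})$. If $p$ is uniform, one can also compute a graph with $\err(-L_u,\Delta_\M)=O_P(\eps_n)$.
\end{corollary}

\begin{proof}
We have $\Delta_\M=A_{rw}$ when $q=1$ and $d=1/p$, and $\Delta_\M=A_u$ when $q=p$ is constant. For a monomial $g$, the value $\Delta_\M g$ is the tangential trace of its Hessian plus its derivative along the mean curvature vector. It can thus be estimated on $\X$ with error $O_P((\log n/n)^{2/m})$. Choose the graph and scaling that minimize, to within $n^{-2}$, the largest discrepancy from these estimates over monomials of degree at most four. For $L_u$ this is a linear program. Now use the triangle inequality and Lemma~\ref{lem:moments}.
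\end{proof}

\section{Remarks and Discussion}

\subsection{Reasons for choosing a normalization}

The three Laplacians converge to closely related limits, but their optimal rates differ exactly when $m\le4$. A symmetric matrix gives every sample point the same mass, so it must absorb the fluctuations of the empirical density. A random walk Laplacian can correct these fluctuations through its degrees. Since \eqref{eq:isolated} holds for every matrix, allowing directed edges or negative weights would not improve its rate on $C^4$ functions.

\subsection{Non-shrinking neighborhoods}

It is noted in \cite{THJ} that a fixed bandwidth produces a limit with jumps. Our graphs mix all dyadic bandwidths, with coefficients set by the density fluctuation at each scale. The long edges carry vanishing weight, so the limit remains a diffusion. Theorem~\ref{thm:radius} shows that removing them can nevertheless change the rate.

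\subsection{Scope}

Our lower bounds concern the uniform pointwise error, and they do not imply lower bounds for eigenvalues or eigenvectors. When the limit depends on an unknown density, estimating that density is an additional cost. We have not treated manifolds with boundary, and we have not determined $\opt_u(h)$ outside the range of Theorem~\ref{thm:radius}(ii).

\section{Conclusions}

We have determined how quickly any graph Laplacian on a random sample can converge uniformly. The optimal rates are polynomially faster than those known for kernel and kNN graphs, and graphs of bounded average degree attain them. For the two symmetric Laplacians, the rate changes form in dimension four, and in dimensions three to seven it can be reached only with edges much longer than connectivity requires.

\section{Appendix}

\subsection{Main lemma}

\begin{lemma}[Correcting the masses]\label{lem:main}
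There is $c_0>0$ with the following property. Let $\mu$ be $J$-exact, let $\sigma=(1+w)\mu$, and suppose that $\|w\|_\infty+\sum_{j<J}\|w_j\|_\infty\le c_0$. Then some symmetric $K\ge0$ satisfies \eqref{eq:goal} with
\[
e=4^{-J}+\sum_{j<J}4^{-j}\|w_j\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $0\le j\le J$. Replacing $f$ by $\Pi_jf$ changes $\LL_{G_j}f$ by $O(4^j16^{-j})$. After this replacement, exactness lets us integrate against Lebesgue measure. Taylor's formula and the moments of $K_0$ give
\begin{equation}\label{eq:base}
\LL_{G_j}f=\Delta f+O(4^{-j}).
\end{equation}

Let $H_j$ be the kernel of $\Delta\Pi_{j-3}$. It is even, has mean zero and degree at most $2^{j-2}$, and satisfies $|H_j|\le C_0G_j$. Define the symmetric correction
\[
V_j(x,y)=H_j(x-y)\big(w_j(x)+w_j(y)\big).
\]
For $1\le j\le J$, the measure $w_j\mu$ annihilates trigonometric polynomials of degree at most $2^{j-1}$. For $j<J$ this follows from exactness and the spectrum of $w_j$. For $j=J$ it follows from exactness and the identity $w_J\mu=\sigma-(\Pi_{J-1}\sigma)\mu$.

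Put $g=\Pi_{j-3}f$. As a function of $y$, the product $H_j(x-y)(g(y)-g(x))$ has degree at most $2^{j-1}$. The term containing $w_j(y)$ therefore integrates to zero, and $\LL_{V_j}g=w_j\Delta\Pi_{j-3}g$. This also holds for $j=0$, where $H_0=0$. By \eqref{eq:LP},
\begin{equation}\label{eq:corr}
|\LL_{V_j}f(x)-w_j(x)\Delta f(x)|\lesssim4^{-j}|w_j(x)|+16^{-j}\int G_j(x-y)|w_j(y)|\,d\mu(y).
\end{equation}
The right side is $O(4^{-j}\|w_j\|_\infty)$.

Now put $\theta_j=2C_0\|w_j\|_\infty$ and
\begin{equation}\label{eq:K}
K=\Big(1-\sum_{j\le J}\theta_j\Big)G_J+\sum_{j\le J}\theta_jG_j+\sum_{j\le J}V_j .
\end{equation}
We have $|V_j|\le\theta_jG_j$, and $\sum_j\theta_j\le4C_0c_0\le1$ for small $c_0$. Hence $K\ge0$. The coefficients of the $G_j$ sum to one and $\sum_jw_j=w$, so \eqref{eq:base} and \eqref{eq:corr} give \eqref{eq:goal}.
\end{proof}

\subsection{Quadrature and fluctuations of the sample}

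Let $\sigma$ be the measure \eqref{eq:sigma}. For $j<J$, put
\[
\tau_j=(2^{jm}/n)^{1/2},\qquad Z_j=w_j/\tau_j,\qquad M_j(x)=\log\int\kappa_j(x-y)e^{|Z_j(y)|}\,dy,
\]
where $\kappa_j$ is the probability density on $\T$ proportional to $(1+2^j|x|)^{-N}$.

\begin{lemma}\label{lem:sample}
Suppose $n2^{-Jm}\ge\Lambda\log n$, with $\Lambda\ge1$.
\begin{enumerate}
\item[(i)] Given $\delta>0$, if $\Lambda$ is large enough, then with probability tending to one there is a $J$-exact $\mu$ with $\sigma=(1+w)\mu$ and $\|w\|_\infty\le\delta$.
\item[(ii)] For $j<J$ we have $\E\|w_j\|_\infty\lesssim\tau_j\sqrt{j+1}$.
\item[(iii)] We have $\E\max_x\sum_{j<J}M_j(x)\lesssim J$, and for all $x,y$,
\begin{equation}\label{eq:local}
|Z_j(y)|\le C_1\big(M_j(x)+\log(1+2^j|x-y|)\big).
\end{equation}
\end{enumerate}
The constants in (ii) and (iii) do not depend on $\Lambda$.
\end{lemma}

\begin{proof}
(i) Fix a small $\delta'$, and divide $\T$ into dyadic cubes $Q$ of side comparable to $\delta'2^{-J}$. The mean of $\sigma$ is Lebesgue measure. For large $\Lambda$, Bernstein's inequality and a union bound give $|\sigma(Q)-|Q||\le\delta'|Q|$ for all $Q$, with probability tending to one.

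If $u$ has degree at most $2^{J+5}$, differentiating $u=\Pi_{J+5}u$ gives $\sum_Q|Q|\operatorname{osc}_Qu\lesssim\delta'\|u\|_1$. Thus $\sigma$ integrates both $u$ and $|u|$ with error $O(\delta'\|u\|_1)$. For small $\delta'$, it follows that
\[
\Big|\int u\,dx-\int u\,d\sigma\Big|\lesssim\delta'\int|u|\,d\sigma .
\]
By the Hahn--Banach theorem in $L^1(\sigma)$, there is a function $|v|\lesssim\delta'$ such that the difference equals $\int uv\,d\sigma$ for all such $u$. Take $\mu=(1+v)\sigma$.

(ii) For any $u$ with $\|u\|_\infty\lesssim\sqrt n$, independence gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sqrt n\int u\,(d\sigma-dx)\Big)\le\exp(C\|u\|_2^2).
\end{equation}
Each $Z_j(y)$ is an exponent of this form, with $\|u\|_2\lesssim1$ and $\|u\|_\infty\lesssim2^{jm/2}$. Since $Z_j=\Pi_{j+1}Z_j$, we have $|Z_j|\lesssim\kappa_j*|Z_j|$. Jensen's inequality then gives, for $t>0$,
\begin{equation}\label{eq:jensen}
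|Z_j(x)|\lesssim t^{-1}\log\int\kappa_j(x-y)e^{t|Z_j(y)|}\,dy .
\end{equation}
Bound $\kappa_j$ by $C2^{jm}$, take expectations, and use \eqref{eq:mgf} with $t=\sqrt{j+1}$. This choice is allowed because $(j+1)2^{jm}\lesssim n$.

(iii) The form of $\kappa_j$ gives $|M_j(x)-M_j(y)|\le N\log(1+2^j|x-y|)$. Together with \eqref{eq:jensen} at $t=1$, this proves \eqref{eq:local}.

For any points $y_j$ and any signs, $\sum_{j<J}\pm Z_j(y_j)$ is an exponent of the form \eqref{eq:mgf}. Here $\|u\|_\infty\lesssim2^{Jm/2}$, and $\|u\|_2^2\lesssim J$ because nonadjacent frequency bands are orthogonal. Summing over signs and integrating over the $y_j$ gives $\E\exp\sum_jM_j(x)\le e^{CJ}$. Since $\sum_jM_j$ is $O(2^J)$-Lipschitz,
\[
\exp\max_x\sum_jM_j(x)\lesssim2^{Jm}\int\exp\sum_jM_j(x)\,dx .
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Refined analysis in dimension four}

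For $m=4$, Lemma~\ref{lem:main} gives only $n^{-1/2}(\log n)^{3/2}$, because it pays everywhere for the largest fluctuation at each scale. We remove the loss by adding weight only near large fluctuations.

\begin{lemma}\label{lem:four}
Let $m=4$ and $\eta>0$, and let $\sigma$ be given by \eqref{eq:sigma}. For large $n$, with probability at least $1-\eta$, there are $\mu$, $|w|\le1/2$ and a symmetric $K\ge0$ such that $\sigma=(1+w)\mu$ and \eqref{eq:goal} holds with $e=C_\eta n^{-1/2}\log n$.
\end{lemma}

\begin{proof}
Here $\tau_j=4^j/\sqrt n$. Let $J$ be the largest integer with $4^{-J}\ge\Lambda n^{-1/2}\log n$. Then $n2^{-4J}\ge\Lambda^2\log^2n$, so Lemma~\ref{lem:sample} applies with any fixed $\delta$. By Markov's inequality, there is $B=B(\eta)\ge1$ such that, with probability at least $1-\eta$ for large $n$,
\[
\|Z_j\|_\infty\le B2^j\ \ (j<J),\qquad\max_x\sum_{j<J}M_j(x)\le BJ,\qquad\|w\|_\infty,\|w_J\|_\infty\le2\delta .
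\]
We work on this event. Constants may now depend on $B$, but not on $\Lambda$ or $\delta$.

\stitle{Smooth majorants.} For $0\le s\le j<J$, write $\ell=j-s$ and put
\[
\Omega_{js}=\{|Z_j|>B2^s\},\qquad
\bar u_{js}(x)=B2^s\tau_j\big(1+2^\ell\operatorname{dist}(x,\Omega_{js})\big)^{-2},
\]
with $\bar u_{js}=0$ if the set is empty. Then $|w_j|\le B\tau_j+\sum_s\bar u_{js}$ and
\begin{equation}\label{eq:slow}
\bar u_{js}(y)\le(1+2^\ell|x-y|)^2\,\bar u_{js}(x).
\end{equation}
For a large constant $C$, the function $u_{js}=C4^{-\ell}G_\ell*\bar u_{js}$ has degree at most $2^\ell$ and satisfies $\bar u_{js}\le u_{js}\lesssim\bar u_{js}$. Since $u_{js}=\Pi_\ell u_{js}$, we also have $|\nabla^ku_{js}|\lesssim2^{k\ell}\bar u_{js}$.

We claim that $\sum_s\bar u_{js}(x)\lesssim\tau_j(1+M_j(x))$. The terms with $B2^s\le2C_1M_j(x)$ are bounded by a geometric series with sum $O(\tau_jM_j(x))$. For the other terms, \eqref{eq:local} gives
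\[
1+2^\ell\operatorname{dist}(x,\Omega_{js})\ge2^{-s}\exp\big(2^s/(2C_1)\big),
\]
so they sum to $O(\tau_j)$. Consequently
\begin{equation}\label{eq:U}
U:=\max_x\sum_{j,s}4^{-j}u_{js}(x)\lesssim J/\sqrt n .
\end{equation}

\stitle{A kernel that ignores low frequencies.} In this step and the next, moments refer to kernels on $\R^m$ before periodization, and $\LL^0$ denotes $\LL$ with Lebesgue measure in place of $\mu$. Put
\[
\Gamma_j=G_j-G_J-\tfrac13(4^{J-j}-1)(G_{J-1}-G_J).
\]
The second moments of $G_j$ do not depend on $j$, and its fourth moments are proportional to $4^{-j}$. Hence the moments of $\Gamma_j$ of orders one to five vanish. Let $R_{js}$ be the result of applying $\LL^0_{\Gamma_j}$ to the kernel of $\Pi_{\ell+2}$. It is even, has degree at most $2^{\ell+3}$, and has vanishing moments of orders zero to five. Moreover,
\begin{equation}\label{eq:R}
|R_{js}|\lesssim16^{-s}G_\ell .
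\end{equation}

To see this, work on $\R^m$ and rescale to $\ell=0$. Then $\int|\Gamma_j||z|^6\lesssim16^{-s}$, and $|\Gamma_j(z)|\lesssim16^{-s}|z|^{-N}$ for $|z|\ge1/2$. If $\pi$ is the Schwartz kernel of $\Pi_2$, then $R_{js}(x)$ is the integral of $\Gamma_j(z)$ against $\pi(x+z)$ minus its Taylor polynomial of degree five at $x$. Where $|z|\le(1+|x|)/2$, this difference is $O(|z|^6(1+|x|)^{-N})$. On the complement, use the tail bound on $\Gamma_j$, estimating $\pi(x+z)$ in $L^1$ and each Taylor coefficient by $O((1+|x|)^{-N})$. Both regions contribute $O(16^{-s}(1+|x|)^{-N})$, and periodizing gives \eqref{eq:R}.

Set $\Theta_{js}=\Gamma_j-R_{js}$. Then $\LL^0_{\Theta_{js}}=\LL^0_{\Gamma_j}(1-\Pi_{\ell+2})$ annihilates trigonometric polynomials of degree at most $2^{\ell+2}$. From \eqref{eq:R} and \eqref{eq:balls},
\begin{equation}\label{eq:Theta}
\begin{gathered}
\int|\Theta_{js}(z)|\,|z|^4(1+2^\ell|z|)^2\,dz\lesssim4^{-j},\\
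\int|\Theta_{js}(x-y)|(1+2^\ell|x-y|)^2\,d\mu(y)\lesssim16^J4^{-j}.
\end{gathered}
\end{equation}

\stitle{The added weights.} Define $P_{js}(x,y)=\Theta_{js}(x-y)(u_{js}(x)+u_{js}(y))$. We show that
\begin{equation}\label{eq:pad}
|\LL_{P_{js}}f(x)|\lesssim4^{-j}u_{js}(x),
\end{equation}
omitting the subscripts. By \eqref{eq:slow} and the second bound in \eqref{eq:Theta}, replacing $f$ by $\Pi_Jf$ costs $O(4^{-j}u(x))$. The integrand then has degree at most $2^{J+5}$, so $\LL$ may be replaced by $\LL^0$. Since $\LL^0_\Theta u=0$,
\[
\LL^0_Pg=u\,\LL^0_\Theta g+\LL^0_\Theta(ug).
\]
This vanishes for $g=\Pi_\ell f$. For $g=\Pi_Jf-\Pi_\ell f$, \eqref{eq:LP} gives $|\nabla^4g|\lesssim1$ and $|\nabla^4(ug)|\lesssim u$. The moments of $\Theta$ of orders one to three vanish. Taylor's formula, \eqref{eq:slow} and the first bound in \eqref{eq:Theta} now prove \eqref{eq:pad}.

\stitle{Positivity and error.} For $j<J$ we have
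\[
|V_j(x,y)|\le C_0\Big(2B\tau_j+\sum_s\big(u_{js}(x)+u_{js}(y)\big)\Big)G_j(x-y).
\]
Also $\Theta_{js}\ge G_j-C4^{J-j}G_J-C16^{-s}G_\ell$ and $\|u_{js}\|_\infty\lesssim2^s\tau_j=8^s\tau_\ell$. Therefore
\[
\sum_{j\le J}V_j+C_0\sum_{j,s}P_{js}\ge-\sum_{\ell\le J}\theta_\ell G_\ell,
\]
where $\theta_\ell=C\tau_\ell$ for $\ell<J$ and $\theta_J=C(4^JU+\delta)$. By \eqref{eq:U}, $\sum_\ell\theta_\ell\lesssim1/\Lambda+\delta$. Choose $\Lambda$ and $\delta$ so that this sum is at most one.

Let $K$ be the kernel \eqref{eq:K} with these $\theta_\ell$, plus $C_0\sum_{j,s}P_{js}$. It is symmetric and nonnegative. By \eqref{eq:local} and \eqref{eq:balls}, the right side of \eqref{eq:corr} is $O(n^{-1/2}(1+M_j(x)))$ for $j<J$. Adding \eqref{eq:base}, \eqref{eq:corr} and \eqref{eq:pad} gives \eqref{eq:goal} with $e\lesssim4^{-J}+J/\sqrt n$.
\end{proof}

\subsection{Antisymmetric test functions}

Fix a chart covering $[-2,3]^m$. Derivatives in the next lemma are taken in this chart.

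\begin{lemma}\label{lem:test}
There is $j_0$ with the following property. For every $j\ge j_0$ with $2^{jm}\le n$, there is a smooth antisymmetric function $F_j$ on $\M\times\M$, depending on the sample and supported in $[-1,2]^m\times[-1,2]^m$, such that, with $r=2^{-j}$:
\begin{enumerate}
\item[(i)] $|\nabla_y^kF_j|\lesssim r^{4-k}$ for $k\le6$, and $\nabla_y^4F_j=\nabla_y^5F_j=0$ at $y=x$;
\item[(ii)] $\sup_x\|\sum_jF_j(x,\cdot)\|_{C^4}\lesssim1$;
\item[(iii)] $Y_j=n^{-1}\sum_{x\in\X}[A_uF_j(x,\cdot)](x)$ is nonnegative, with
\[
\E Y_j\asymp n^{-1/2}r^{2-m/2},\qquad\operatorname{Var}Y_j\lesssim r^4/n,
\]
and $\sqrt n\,Y_{j_0}$ is bounded away from zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The odd parts of $t$, $t^4$ and $t^5$ about $t=1/2$ have degrees $1$, $3$ and $5$, so they are linearly independent. Hence there is a finite signed measure $\gamma$ on $[0,1]$, odd under $t\mapsto1-t$, whose moments $\gamma_k=\int t^k\,d\gamma$ satisfy $\gamma_1=1$ and $\gamma_4=\gamma_5=0$. The functions $1$ and $t(1-t)$ are even about $1/2$, so $\gamma_0=0$ and $\gamma_2=1$.

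Fix a nonzero smooth $\phi$ with compact support in $(0,1)^m$. For each dyadic cube $Q\subset[0,1]^m$ with side $r$ and lower corner $x_Q$, put
\[
\phi_Q(x)=r^4\phi\Big(\frac{x-x_Q}r\Big),\qquad\beta_Q=\frac1n\sum_{x\in\X}A_u\phi_Q(x).
\]
Let $\phi_j=\sum_Q\operatorname{sign}(\beta_Q)\phi_Q$, and define
\[
F_j(x,y)=\chi\Big(\frac{y-x}r\Big)\int\phi_j\big(x+t(y-x)\big)\,d\gamma(t),
\]
extended by zero. This function is antisymmetric, and $\nabla_y^kF_j(x,x)=\gamma_k\nabla^k\phi_j(x)$. Since $|\nabla^k\phi_j|\lesssim r^{4-k}$, part (i) follows.

For (ii), the bounds on derivatives of order at most three are summable in $j$. By (i), the fourth derivative is $O(4^j|x-y|^2)$, and it vanishes when $|x-y|>2^{-j}$. Its sum over $j$ is therefore bounded.

For (iii), the values of $\gamma_0,\gamma_1,\gamma_2$ give $[A_uF_j(x,\cdot)](x)=A_u\phi_j(x)$, so $Y_j=\sum_Q|\beta_Q|$. The function $A_u\phi_Q$ is $O(r^2)$, is supported in $Q$, and has mean zero under $p$. After $Q$ is rescaled to the unit cube, $r^{-2}A_u\phi_Q$ differs by $O(r)$ from a constant-coefficient elliptic operator applied to $\phi$. These operators lie in a compact family, and none annihilates $\phi$. Thus $\E\beta_Q^2\asymp r^{m+4}/n$ once $j_0$ is large.

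Because $nr^m\ge1$, we also have $\E\beta_Q^4\lesssim(\E\beta_Q^2)^2$. H\"older's inequality gives $\E|\beta_Q|\asymp(\E\beta_Q^2)^{1/2}$, and summing over the $r^{-m}$ cubes gives the mean of $Y_j$. Changing one sample point changes $Y_j$ by $O(r^2/n)$, so the Efron--Stein inequality gives the variance. The last assertion follows from the central limit theorem for a single $\beta_Q$.
\end{proof}

\subsection{Construction with short edges}\label{sec:short}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(ii)]
Take $\sigma$ from \eqref{eq:sigma}, and choose $J$ and $\mu$ as in the last part of the proof of Theorem~\ref{thm:main}, also when $m=4$. Fix a small $\epsilon'>0$ with $a+\epsilon'<3/(2m+8)$, and choose $I$ with $2^I\asymp n^{a+\epsilon'}$. Since $m\le8$, we have $I\le J$ for large $n$. We keep the corrections $V_j$ for $j\ge I-1$ and replace the others by kernels at scale $2^{-I}$.

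For a wave $v=e^{i\xi\cdot x}$ with $\xi\ne0$, let $\partial$ be the derivative in the direction $\xi/|\xi|$, and define
\[
\mathcal D_vg=v(\Delta-\partial^2)g-|\xi|^{-2}\partial^2(v\,\partial^2g)-2|\xi|^{-4}\partial^3(v\,\partial^3g).
\]
Each of the three terms equals its own transpose and annihilates constants. Expand them using $\partial^2v=-|\xi|^2v$. The second derivatives of $g$ sum to $v\Delta g$, and the third derivatives cancel.

Extend $\mathcal D_v$ linearly in $v$, and take $v=w_j$ with $1\le j\le I-2$. The resulting operator is real. Its coefficients are obtained from $w_j$ by homogeneous multipliers that are smooth on the annulus $|\xi|\asymp2^j$. Hence
\[
\mathcal D_{w_j}g=\sum_{k=1}^3\nabla^k\cdot(a_k\nabla^kg)=w_j\Delta g+\sum_{k=4}^6b_k\cdot\nabla^kg,
\]
with $\|a_k\|_\infty\lesssim4^{j(1-k)}\|w_j\|_\infty$ and $\|b_k\|_\infty\lesssim2^{j(2-k)}\|w_j\|_\infty$. When $j\le2I/3$, we omit the last term in the definition of $\mathcal D_v$. The two sums then run over $k=1,2$ and $k=3,4$, with the same bounds.

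Let $V_j'$ be the symmetric kernel of $\Pi_I\mathcal D_{w_j}\Pi_I$, and put
\[
e_j=\|w_j\|_\infty\min\{2^{-j},\,4^I16^{-j}\}.
\]
In both cases, the bounds on $a_k$ give $|V_j'|\lesssim4^Ie_jG_I$. Replacing $f$ by $g=\Pi_{I-2}f$ thus changes $\LL_{V_j'}f$ by $O(e_j)$. Both $g$ and $\mathcal D_{w_j}g$ have degree at most $2^I$, so exactness gives $\LL_{V_j'}g=\mathcal D_{w_j}g$. The bounds on $b_k$ and \eqref{eq:LP} now yield
\[
\LL_{V_j'}f=w_j\Delta f+O(e_j).
\]
The same holds for $j=0$ with $V_0'=0$.

For $3\le m\le8$, the quantity $2^{jm/2}\min\{2^{-j},4^I16^{-j}\}$ is maximal at $j=2I/3$. Lemma~\ref{lem:sample}(ii) therefore gives
\[
e_*:=\sum_{j\le I-2}e_j=O_P\big((\log n)^{3/2}n^{-1/2}2^{I(m-2)/3}\big).
\]
By the choice of $\epsilon'$, we have $4^Ie_*\to0$ in probability.

In \eqref{eq:K}, replace $V_j$ by $V_j'$ and $\theta_j$ by zero for $j\le I-2$, and increase $\theta_I$ by $C4^Ie_*$. For large $\Lambda$, with probability as close to one as we wish, the new coefficients still sum to at most one. The kernel is then nonnegative and satisfies \eqref{eq:goal} with $e=e_*+O_P(\eps_n\sqrt{\log n})$.

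This kernel is bounded by $C\sum_{j=I-1}^JG_j$. By \eqref{eq:balls}, setting it to zero where $|x-y|>ch$ changes $\LL_Kf$ by $O(4^I(2^Ih)^{m-N})$. This is $O(1/n)$ if $N$ was chosen large enough in terms of $\epsilon'$. For small $c$, the graph in \eqref{eq:glue} then has no edge longer than $h$. Taking $\epsilon'<\epsilon/3$ completes the proof.
\end{proof}

\end{document}
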